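# Local minimax rates for classification with confidence from uncalibrated scores

Claude

*Autonomous unpublished manuscript*

SUMMARY

We study set-valued classification under an overall coverage constraint when each of $K$ given scores is within $\delta$ of its class probability after an unknown increasing transformation. The transformations are bi-Lipschitz, the scores have densities bounded above and below, and the optimal cut-offs are interior. For every such family of scores we find the local minimax rate, near any distribution that the scores rank exactly and whose class probabilities are bounded away from zero. For known $\delta$, a procedure with distribution-free coverage attains it. With two classes and one score the rate is $\delta+n^{-1/3}$. If the scores are piecewise bi-Lipschitz in a single continuous predictor, no finite number of classes or discrete predictors gives a rate better than $n^{-1/2}+\delta\log\{2+1/(n\delta^3)\}$, and an example attains this bound. For a family of three-class linear scores we compute the rate exactly and find that it depends on the Diophantine properties of the coefficients.

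*Some key words:* Ambiguity; Diophantine approximation; Lower bound; Modulus of continuity; Set-valued classification.

## 1. INTRODUCTION

Suppose that $(X_i,Y_i)$ $(i=1,\ldots,n)$ are independent draws from a distribution $P$ on $\mathcal X\times\{1,\ldots,K\}$, and write $\eta_j(x)=\mathrm{pr}(Y=j\mid X=x)$. A set-valued classifier is a list of regions $C=(C_1,\ldots,C_K)$, and it reports label $j$ when $x\in C_j$. Its noncoverage and ambiguity are
$$e(C)=\mathrm{pr}(X\notin C_Y),\qquad \mathcal A(C)=\sum_j\mathrm{pr}(X\in C_j).$$
The overall coverage problem is to minimize $\mathcal A(C)$ subject to $e(C)\le\alpha$. For two regions that cover $\mathcal X$, $\mathcal A(C)-1$ is the ambiguity of Lei (2014).

Lei (2014) treats two classes by searching over the ways of dividing the error between them. Given an estimate of the class probability with uniform error $\delta$, his Theorem 3 bounds the error of the regions by a multiple of $\delta^{1/2}+(\log n/n)^{1/4}$. Under a similar margin condition, Sadinle et al. (2019, Theorem 14) obtain $\delta+(\log n/n)^{1/2}$ by applying one cut-off to all the estimated probabilities. The faster method needs calibrated estimates, whereas the search uses only their ordering. Lei's discussion raises two extensions: scores that are roughly monotone in the class probability, and more than two classes.

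In this work we find the best possible rate when both extensions are made, under the conditions of §2·1. Theorems 1 and 2 express it, for every family of scores, through the approximate solutions of one functional equation. It always lies between $\delta+n^{-1/2}$ and $\delta+n^{-1/3}$. Section 4 evaluates it. The slower extreme holds for two classes with one score. Piecewise bi-Lipschitz scores with one continuous predictor cannot reach the faster extreme when $\delta=n^{-a}$ and $1/3<a\le1/2$. In between are rates such as $\delta^{1/7}n^{-2/7}$, in which the two sources of error multiply.

The use of a modulus of continuity, and its duality with linear estimators, are due to Donoho & Liu (1991) and Donoho (1994). Our target is not a linear functional, and we attain the modulus at an unknown vector of cut-offs without logarithmic loss. Cube-root rates for cut-offs are familiar (Kim & Pollard, 1990; Banerjee & McKeague, 2007), and Sun et al. (2023) give the corresponding upper bound for binary recalibration. Lower bounds for set-valued classification are known under a size constraint (Chzhen et al., 2021) and under class-specific constraints (Kalan et al., 2026).

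Another related topic is the information carried by the identity $\sum_j\eta_j=1$. Yang et al. (2020) and Lyu & Fu (2021) use such an identity to identify coordinatewise transformations of data that fill a simplex, and Arad & Rosset (2025) build normalization into isotonic calibration. Our main examples concern scores confined to a curve, where the question is one of stability in the sense of Hyers (1941). Diophantine conditions also govern boxcar deconvolution (Johnstone & Raimondo, 2004).

## 2. THE FRAMEWORK

### 2·1. *Uncalibrated scores*

Fix $K\ge2$ and $\alpha\in(0,1)$. When $X$ has no atoms, the Neyman–Pearson lemma gives an optimal classifier $C^*$ and a level $t$ such that
$$\{\eta_j>t\}\subseteq C_j^*\subseteq\{\eta_j\ge t\},\qquad e(C^*)=\alpha;$$
see Sadinle et al. (2019, §2.1). Fix any such pair. Then $\alpha/K\le t\le1$. We use the losses
$$\Delta(C)=\sum_jP(C_j\triangle C_j^*),\qquad \mathcal E(C)=\sum_j\int_{C_j\triangle C_j^*}|\eta_j-t|\,dP.$$
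The first is equivalent to the losses of Lei (2014) and Sadinle et al. (2019) when the $\eta_j$ are bounded away from zero. Removing the absolute values in the second gives
$$\mathcal E(C)=t\{\mathcal A(C)-\mathcal A(C^*)\}+e(C)-\alpha. \tag{1}$$

The scores $f_1,\ldots,f_K:\mathcal X\to[0,1]$ are known functions, for instance fitted to separate data. Let $\mathcal P(\delta,B)$ contain the distributions satisfying the following conditions.

(A1) Each $f_j(X)$ has a density between $1/B$ and $B$ on $[0,1]$.

(A2) There are links $\phi_j:[0,1]\to\mathbb R$, with all difference quotients in $[1/B,B]$, such that $\sup_x|\eta_j(x)-\phi_j\{f_j(x)\}|\le\delta$.

(A3) For each $j$, $t=\phi_j(u_j)$ for some $u_j\in[1/B,1-1/B]$.

The links and the cut-offs $u=(u_1,\ldots,u_K)$ are unknown. For $\delta=0$ these conditions imply the margin condition of Lei (2014) with exponent one, the case treated in his Theorem 3.

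Throughout, $\|\cdot\|$ is the maximum norm. The positive constants $c,c'$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $K$, $\alpha$ and $B$, and in §4 also on the scores. All rate statements are for $n\ge n_0$ and $\delta\le\delta_0$, where $n_0$ and $\delta_0$ are constants of the same kind.

For $v\in\mathbb R^K$, let $C(v)$ have regions $\{f_j\ge v_j\}$, and write $e(v)=e\{C(v)\}$. Good cut-offs equalize the links and spend the whole error allowance. For $v\in[0,1]^K$ we measure the failure of these two requirements by
$$M(v)=\max_{j,k}\{\phi_j(v_j)-\phi_k(v_k)\}+|e(v)-\alpha|.$$

LEMMA 1. *Let $P\in\mathcal P(\delta,B)$. Then $M(v)+\delta\asymp\|v-u\|+\delta$ for $v\in[0,1]^K$. For all $v\in\mathbb R^K$,*
$$\Delta\{C(v)\}\lesssim\|v-u\|+\delta,\qquad \mathcal E\{C(v)\}\lesssim(\|v-u\|+\delta)^2.$$

### 2·2. *A modulus for the scores*

A change in the links must nearly preserve the sum of the class probabilities. Let $\mathcal G$ be the set of vectors $g=(g_1,\ldots,g_K)$ of 1-Lipschitz functions on $[0,1]$ such that
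$$\sup_{x\in\mathcal X}\Big|\sum_jg_j\{f_j(x)\}\Big|\le\delta. \tag{2}$$
Write $\langle g,h\rangle=\sum_j\int_0^1g_jh_j$ and $\|g\|_2^2=\langle g,g\rangle$. Call $g\in\mathcal G$ admissible if $\|g\|_2\le n^{-1/2}$, and define
$$\omega(v)=\sup_{g\ \rm admissible}\ \max_{j,k}\{g_j(v_j)-g_k(v_k)\},\qquad r(v)=\delta+\omega(v).$$

The constant vector $(2n)^{-1/2}(1,-1,0,\ldots,0)$ is admissible. A 1-Lipschitz function with maximum modulus $a$ has modulus at least $a/2$ on an interval of length $\min(a,1)/2$, so admissible functions are bounded by $2n^{-1/3}$ when $n>8$. Hence
$$n^{-1/2}\le\omega(v)\le4n^{-1/3},\qquad |r(v)-r(v')|\le2\|v-v'\|. \tag{3}$$

LEMMA 2. *For each $v$, $j$ and $k$ there is a vector $w$ of square-integrable functions such that $\|w\|_2\le(K+1)n^{1/2}r(v)$ and*
$$|g_j(v_j)-g_k(v_k)-\langle w,g+b\rangle|\le(K+1)r(v)$$
*for all $g\in\mathcal G$ and all measurable $b$ with $\|b\|_\infty\le\delta$.*

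## 3. ESTIMATION PROCEDURE AND LOWER BOUND

### 3·1. *Estimation with overall coverage*

Split the sample into a fitting subsample of size $\lfloor n/2\rfloor$ and a ranking subsample of size $m=\lceil n/2\rceil$. Divide $[0,1]$ into $\lceil n^{1/2}\rceil$ equal bins. Let $\bar Y_k(y)$ be the proportion of class $k$ among the fitting points whose score $f_k$ lies in the bin containing $y$, taken to be zero for an empty bin. Let $\hat e(v)$ be the noncoverage of $C(v)$ on the fitting subsample. With $w$ from Lemma 2, and $w=0$ when $j=k$, put
$$\hat d_{jk}(v)=\langle w,\bar Y-1/K\rangle,\qquad \hat M(v)=\max_{j,k}\hat d_{jk}(v)+|\hat e(v)-\alpha|.$$

The precision of $\hat M(v)$ varies with $v$, so we search finely only where it is high. A candidate is a pair $(s,v)$ with
$$s\in\{1,1/2,1/4,\ldots\},\qquad v\in s\mathbb Z^K\cap[0,1]^K,\qquad r(v)\le2s.$$
There are finitely many candidates, by (3). Let $(\hat s,\hat v)$ minimize $s+\hat M(v)$ among them, with $\hat v=0$ if there are none.

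The last step is split conformal prediction (Vovk et al., 2005). Let $\hat a$ be the $\lfloor(m+1)\alpha\rfloor$th smallest value of $f_{Y_i}(X_i)-\hat v_{Y_i}$ in the ranking subsample, with $\hat a=-\infty$ if this index is zero. The estimate is $\hat C=C(\hat v+\hat a1)$, where $1$ is the vector of ones. It uses $\delta$ and the scores, but not $B$.

THEOREM 1. *For every distribution and every $n$, $E\{e(\hat C)\}\le\alpha$. If $P\in\mathcal P(\delta,B)$ has cut-offs $u$, then*
$$E\{\Delta(\hat C)\}\lesssim r(u),\qquad E\{\mathcal A(\hat C)\}-\mathcal A(C^*)\lesssim r(u)^2.$$

*Remark* 1. Lei (2014) also requires the regions to cover $\mathcal X$. If $t\le1/K-\kappa$ for a fixed $\kappa>0$, then $C^*$ does so, and so does $C(v)$ whenever $\|v-u\|\le(\kappa-\delta)/B$. The proof of Theorem 1 then shows that $\hat C$ fails to cover with probability $O\{r(u)^2\}$. Assigning any uncovered points to one class therefore preserves the theorem, with constants depending also on $\kappa$.

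### 3·2. *A matching lower bound*

Call $P^0$ a reference distribution if $P^0\in\mathcal P(0,B/2)$ and its class probabilities are at least $1/B$. Let $u^0$ be its cut-offs. Let $\mathcal N$ consist of the members of $\mathcal P(\delta,B)$ that have the same predictor distribution as $P^0$ and cut-offs satisfying $\|u-u^0\|\le r(u^0)$.

THEOREM 2. *For any scores, any reference distribution and any estimator $\tilde C$,*
$$\sup_{P\in\mathcal N}E\{\Delta(\tilde C)\}\gtrsim r(u^0).$$
*If $E\{e(\tilde C)\}\le\alpha$ throughout $\mathcal N$, then also*
$$\sup_{P\in\mathcal N}\big[E\{\mathcal A(\tilde C)\}-\mathcal A(C^*)\big]\gtrsim r(u^0)^2.$$

By (3), $r(u)\le3r(u^0)$ on $\mathcal N$. Thus $r(u^0)$ and its square are the local minimax rates. The lower bound allows $\tilde C$ to use the predictor distribution, and does not require it to threshold the scores.

## 4. EXAMPLES

Rescaling each score affinely changes $\omega$ by at most a constant factor, so we allow scores whose ranges are other bounded intervals. In each explicit example below, $\sum_jf_j$ is constant. A reference distribution is then given by $\eta_j=1/(2K)+\lambda(f_j-\inf f_j)$, with $\lambda$ chosen to make the sum one, provided that $\alpha$ is small enough and $B$ is large enough.

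### 4·1. *Two classes*

COROLLARY 1. *If $K=2$ and $f_2=1-f_1$, then $r(v)\asymp\delta+n^{-1/3}$ for all $v$.*

The search of Lei (2014, §3·2) gives the same regions from $f_1$ as from $\phi_1\circ f_1$, which is within $\delta$ of $\eta_1$. Hence the bound in his Theorem 3 cannot be reduced below $\delta+n^{-1/3}$, for that search or for any procedure invariant under increasing transformations of the estimated probability.

His theorem also allows the estimated probability to depend on the sample used in the search. In that generality its square root is attained. The next result uses his labels $\{0,1\}$ and his notation.

PROPOSITION 1. *Let $X$ be uniform on $[0,1]$, $\eta(x)=\mathrm{pr}(Y=1\mid X=x)=x$ and $\alpha<1/6$. Let $\delta_n\to0$ with $\delta_n\ge(\log n/n)^{1/2}$. There is a data-dependent $\hat\eta$ with $\|\hat\eta-\eta\|_\infty<\delta_n$ for which the search over $\alpha_0\in[\alpha/2,3\alpha/2]$ gives $P_1(\hat C_1\triangle C_1^*)\ge c\delta_n^{1/2}$ with probability tending to one.*

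### 4·2. *One continuous predictor*

With more classes, (2) ties together distant values of the links. The following result limits the gain when only one predictor is continuous.

THEOREM 3. (a) *Let $K\ge2$. Suppose that $\mathcal X$ is a finite disjoint union of intervals, on each of which $f_1$ and $f_2$ are bi-Lipschitz. Then, for $\delta>0$ and all $v$,*
$$r(v)\gtrsim n^{-1/2}+\delta\log\{2+1/(n\delta^3)\}. \tag{4}$$

(b) *Let $X=(S,a,b,a',b')$, where $S$ is uniform on $[0,1)$, the pairs $(a,b)$ and $(a',b')$ are uniform on $Q=\{1,\ldots,4\}\times\{-2,\ldots,1\}$, and all three are independent. For the scores*
$$f_1=aS+b,\qquad f_2=a'S+b',\qquad f_3=-f_1-f_2,$$
*the two sides of* (4) *have the same order, uniformly in $v$.*

For $\delta=n^{-\beta}$ with $1/3<\beta\le1/2$, the bound (4) has order $\delta\log n$. The rate $\delta+(\log n/n)^{1/2}$, which is available for calibrated scores, is therefore unattainable for every family of scores in part (a) that has a reference distribution.

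### 4·3. *Additive scores*

In Theorem 3(b) the discrete predictors change the slopes of the scores. If they change only the intercepts, the loss can be polynomial. Let $S$ be uniform on $[-1,1]$, and let $W$ be independent of $S$ and uniform on $\{-1,0,1\}^q$. For $0<\|\theta\|_1\le1/40$, put $X=(S,W)$ and
$$f_1=S+\theta^TW,\qquad f_2=S-\theta^TW,\qquad f_3=-2S. \tag{5}$$
For $0<\delta\le\epsilon$, define
$$R=(\epsilon/\delta)^{1/2},\qquad N=\#\{k\in\mathbb Z^q:\|k\|\le R,\ |k^T\theta|\le\epsilon\},\qquad \sigma(\epsilon)^2=\frac{N}{n\epsilon R^{q-1}}.$$

THEOREM 4. *For the scores* (5) *and $\delta>0$, uniformly in $v$,*
$$r(v)\asymp\inf_{\delta\le\epsilon\le1/10}\max\{\epsilon,\sigma(\epsilon)\}.$$
*If $\theta$ is proportional to an integer vector, then $r(v)\asymp\delta+n^{-1/3}$. If $\theta$ is badly approximable, meaning that $|k^T\theta|\ge c\|k\|^{1-q}$ for all nonzero $k\in\mathbb Z^q$, then*
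$$r(v)\asymp\delta+n^{-1/2}+\left(\delta^{q-1}n^{-2}\right)^{1/(q+5)}. \tag{6}$$

The vector $(1,2^{1/q},\ldots,2^{(q-1)/q})$ is badly approximable, because the product of the conjugates of a nonzero integer combination of its entries is a nonzero integer. For a small multiple of this vector and $\delta=n^{-1/2}$, the rate is $n^{-(q+3)/(2q+10)}$. Each further discrete predictor improves the exponent, but no finite number brings it to $1/2$. With $q=2$ and this $\delta$, the rate is $n^{-1/3}$ if $\theta_2/\theta_1=7/5$ and $n^{-5/14}$ if $\theta_2/\theta_1=2^{1/2}$.

*Remark* 2. If $\theta^TW$ is replaced by a second continuous predictor, uniform on $[-1/40,1/40]$, then $r(v)\asymp\delta+n^{-1/2}$. This is shown at the end of Appendix A·3.

## 5. DISCUSSION

Class-specific cut-offs are quantiles, and increasing transformations of the scores do not affect the resulting regions. Overall coverage requires a comparison between classes, and $\omega$ measures the cost of that comparison. Theorem 4 shows that this cost is not determined by the smoothness of the scores, the margin exponent and the number of classes.

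Our results keep $K$ fixed and bound the slopes of the links over their whole range. The procedure also needs $\delta$. We have not determined whether it is possible to adapt to $\delta$ for arbitrary scores, or how the rates change with the margin exponent.

## TECHNICAL DETAILS

### A·1. *Proofs for Section* 2

*Proof.* (Lemma 1) By (A2), $C_j^*$ and $C_j(u)$ agree outside $\{|f_j-u_j|\le B\delta\}$. Thus $|e(u)-\alpha|\lesssim\delta$, and
$$C_j(v)\triangle C_j^*\subseteq\{|f_j-u_j|\le\|v-u\|+B\delta\}.$$
Both the probability of this set and the size of $|\eta_j-t|$ on it are $O(\|v-u\|+\delta)$. This gives the bounds on $\Delta$ and $\mathcal E$. The upper bound on $M$ follows because $e$ and the links are Lipschitz.

For $\delta\le\alpha/(4K)$, we have $\eta_1\ge\alpha/(2K)$ wherever $|f_1-u_1|\le\alpha/(4KB)$. By (A1), (A3) and the monotonicity of $e$,
$$e(u+a1)-e(u)\gtrsim a,\qquad e(u)-e(u-a1)\gtrsim a\qquad(0\le a\le1). \tag{7}$$
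Let $a=\|v-u\|$ and suppose that $v_j=u_j+a$; the other sign is symmetric. Then $\phi_j(v_j)\ge t+a/B$. Either the first term of $M(v)$ is at least $a/(2B)$, or $\phi_k(v_k)\ge t+a/(2B)$ for every $k$. In the second case $v_k\ge u_k+a/(2B^2)$ for every $k$, and (7) gives $e(v)-e(u)\gtrsim a$. In both cases $M(v)+\delta\gtrsim a$. □

*Proof.* (Lemma 2) Write $\ell(g)=g_j(v_j)-g_k(v_k)$. Suppose that $g\in\mathcal G$, $\|b\|_\infty\le\delta$ and $\|g+b\|_2\le n^{-1/2}$. Let $\tilde g_i=\mathrm{sign}(g_i)(|g_i|-\delta)_+$. These functions are 1-Lipschitz, lie within $\delta$ of the $g_i$, and satisfy $|\tilde g_i|\le|g_i+b_i|$. Hence $\tilde g/(K+1)$ is admissible, and
$$|\ell(g)|\le2\delta+(K+1)\omega(v)\le(K+1)r(v).$$

Let $\mathcal K$ be the symmetric convex set of triples $(g,b,z)$ with $g\in\mathcal G$, $\|b\|_\infty\le\delta$ and $\|z\|_2\le n^{-1/2}$. Within its linear span, consider the subspace $\{z=g+b\}$. The functional $(g,b,z)\mapsto\ell(g)$ is bounded by $(K+1)r(v)$ on the intersection of this subspace with $\mathcal K$. By the Hahn–Banach theorem it has a linear extension $\Lambda$ to the span, with the same bound on all of $\mathcal K$. Write $\Lambda(0,0,z)=\langle w,z\rangle$. Then $w$ has the stated norm, and $\ell(g)-\langle w,g+b\rangle=\Lambda(g,b,0)$. □

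### A·2. *Proofs for Section* 3

*Proof.* (Theorem 1) Given the fitting subsample, the values of $f_Y(X)-\hat v_Y$ at the ranking points and at a new point are exchangeable. The new value is therefore below $\hat a$ with probability at most $\lfloor(m+1)\alpha\rfloor/(m+1)\le\alpha$.

Now let $P\in\mathcal P(\delta,B)$. Let $\Omega$ be the event that, for every score, every bin contains at least $n^{1/2}/(10B)$ fitting points. By (A1) and Chernoff's inequality, $\mathrm{pr}(\Omega^c)\lesssim1/n$. On $\Omega$, the mean of $\bar Y$ given the predictors is $\phi+b+b'$, where $\|b\|_\infty\le\delta$ and $\|b'\|_\infty\le Bn^{-1/2}$.

Since $\sum_j\eta_j=1$, the vector $(\phi-1/K)/\max(B,K)$ belongs to $\mathcal G$. By Lemma 2, and the Cauchy–Schwarz inequality for the term $b'$, the conditional bias of $\hat d_{jk}(v)$ for $\phi_j(v_j)-\phi_k(v_k)$ is $O\{r(v)\}$.

Given the predictors, $\hat d_{jk}(v)$ is a constant plus a sum of independent terms, one for each label. If bin $I$ contains $n_{lI}$ points for score $l$, the squared ranges of these terms sum to at most
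$$4\sum_{l,I}n_{lI}^{-1}\Big(\int_Iw_l\Big)^2\lesssim\|w\|_2^2/n\lesssim r(v)^2.$$
Apply Hoeffding's inequality to these sums and, unconditionally, to $\hat e(v)$. As $r(v)\ge n^{-1/2}$, we obtain
$$\mathrm{pr}\{\Omega,\ |\hat M(v)-M(v)|>zr(v)\}\lesssim\exp(-cz^2)\qquad(z>0). \tag{8}$$

Write $r=r(u)$. Take a dyadic $s_*\in[r,2r)$ and a point $v_*$ of its grid within $s_*/2$ of $u$. By (3), $(s_*,v_*)$ is a candidate, and by Lemma 1, $M(v_*)\lesssim r$. Let $z$ exceed a large constant. By (8), on $\Omega$ and outside an event of probability $O\{\exp(-cz^2)\}$,
$$\hat s+\hat M(\hat v)\le s_*+\hat M(v_*)\le zr.$$
Since $\hat M\ge0$, both $\hat s$ and $\hat M(\hat v)$ are then at most $zr$.

Consider a candidate with $s\le zr$ and $\|v-u\|\ge z^2r$. Lemma 1 gives $M(v)-zr\gtrsim\|v-u\|$. As $r(v)\le2s$, (8) gives
$$\mathrm{pr}\{\Omega,\ \hat M(v)\le zr\}\lesssim\exp(-c\|v-u\|^2/s^2).$$
The sum over such points of the grid of spacing $s$ is $O\{\exp(-c'z^4r^2/s^2)\}$. The further sum over dyadic $s\le zr$ is $O\{\exp(-c'z^2)\}$. Thus $\mathrm{pr}(\Omega,\ \|\hat v-u\|\ge z^2r)\lesssim\exp(-cz^2)$, and so $E\|\hat v-u\|^2\lesssim r^2$.

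By (A1), $f_Y(X)-\hat v_Y$ is continuous given the fitting subsample. Hence $V=e(\hat C)$ is distributed as the $\lfloor(m+1)\alpha\rfloor$th order statistic of $m$ uniform variables. In particular, $E(V-\alpha)^2\lesssim1/n$ and $0\le\alpha-E(V)\lesssim1/n$. Since $|\hat a|\le1$, (7) and the monotonicity of $e$ give
$$|\hat a|\lesssim\|\hat v-u\|+|V-\alpha|+\delta.$$
Therefore $E\|\hat v+\hat a1-u\|^2\lesssim r^2$. Lemma 1 and (1) complete the proof. □

*Proof.* (Theorem 2) Write $\omega=\omega(u^0)$ and $r=r(u^0)$. By (1), it suffices to bound the maximal expectations of $\Delta$ and $\mathcal E$ below by $cr$ and $cr^2$.

We first check that small perturbations preserve (A3). Let $H(\tau)=\sum_jE\{\eta_j\mathbb I(\eta_j<\tau)\}$, so that $H(t)\le\alpha\le H(t+)$. If the predictor distribution is unchanged and $\|\eta-\eta^0\|_\infty\le\epsilon$, then
$$H^0(\tau-\epsilon)-K\epsilon\le H(\tau)\le H^0(\tau+\epsilon)+K\epsilon. \tag{9}$$
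The function $H^0$ is continuous, equals $\alpha$ at $t^0$, and has slope bounded below near $t^0$. So $|t-t^0|\lesssim\epsilon$ for small $\epsilon$. Condition (A3) then holds for any increasing continuous links within $\epsilon$ of $\phi^0$. Below, $\kappa$ is a small constant.

*Case* 1: $\omega\ge24B^2\delta$. Choose an admissible $g$ with $\max_{j,k}\{g_j(u_j^0)-g_k(u_k^0)\}\ge\omega/2$. Define $P^1$ by
$$\eta_j^1=\eta_j^0+\kappa\Big(g_j\circ f_j-K^{-1}\sum_kg_k\circ f_k\Big).$$
The perturbation is bounded by $4\kappa n^{-1/3}$ and sums to zero. With links $\phi^0+\kappa g$ we have $P^1\in\mathcal P(\kappa\delta,B)$.

Under $P^1$, the first term of $M(u^0)$ lies in $[\kappa\omega/2,\kappa\omega]$, and the second is at most $\sum_jE|\eta_j^1-\eta_j^0|\lesssim\kappa n^{-1/2}$. Lemma 1 gives $\|u^1-u^0\|\lesssim\kappa r$, so $P^1\in\mathcal N$ for small $\kappa$. The first term of $M(u^0)$ is also at most $2B\|u^1-u^0\|$. Hence $a=|u_j^1-u_j^0|\ge\kappa\omega/(4B)$ for some $j$.

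Consider the set on which $f_j$ lies in the middle third of the interval between $u_j^0$ and $u_j^1$. Its probability is at least $a/(3B)$. Since $\kappa\delta\le a/(6B)$, on this set $\eta_j^0-t^0$ and $\eta_j^1-t^1$ have opposite signs and moduli at least $a/(6B)$. For every classifier, the two values of $\Delta$ therefore sum to at least $c\omega$, and those of $\mathcal E$ to at least $c\omega^2$.

The Kullback–Leibler divergence between the two sample distributions is at most
$$nE\sum_j(\eta_j^1-\eta_j^0)^2/\eta_j^0\le B^2\kappa^2.$$
By Pinsker's inequality their total variation distance is at most $1/2$ for small $\kappa$. Le Cam's two-point bound proves the claim, since $r\asymp\omega$.

*Case* 2: $\omega<24B^2\delta$, so that $r\asymp\delta$. Give independent fair signs to $L$ equal subintervals of $[0,1]$, and let $\xi(x)$ be the sign of the subinterval containing $f_1(x)$. Put
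$$\eta^\xi=\eta^0+\kappa\delta\,\xi\,(1,-1,0,\ldots,0),$$
and keep the links $\phi^0$. By (9), $|t^\xi-t^0|\lesssim\kappa\delta$, so all these distributions belong to $\mathcal N$.

For each $\tau$, $H^\xi(\tau)$ is a sum of $L$ independent terms of size $O(1/L)$. Its mean is the average of the two functions obtained from constant signs. That average does not depend on $L$, and is continuous and strictly increasing near $t^0$. By (9) it equals $\alpha$ at some $\bar t=t^0+O(\kappa\delta)$. Hence $t^\xi\to\bar t$ in probability as $L\to\infty$.

The set $T=\{|\eta_1^0-\bar t|\le\kappa\delta/3\}$ has probability at least $c\delta$. When $|t^\xi-\bar t|\le\kappa\delta/3$, we have $\xi(\eta_1^\xi-t^\xi)\ge\kappa\delta/3$ on $T$. For fixed $x$, its subinterval contains no sample value of $f_1$ with probability at least $1-nB/L$, and $\xi(x)$ is then a fair sign given the data. The expected mass of the part of $T$ on which $\tilde C_1$ disagrees with $\{\xi=1\}$ is therefore at least $P(T)(1-nB/L)/2$. Letting $L\to\infty$ bounds the average risks below by $c\delta$ and $c\delta^2$. □

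### A·3. *Proofs for Section* 4

*Proof.* (Corollary 1) The upper bound is (3). For the lower bound take $\epsilon=n^{-1/3}/2$, $g_1(y)=(\epsilon-|y-v_1|)_+$ and $g_2(y)=-g_1(1-y)$. This vector is admissible, and $g_1(v_1)-g_2(v_2)\ge\epsilon$. □

*Proof.* (Proposition 1) For each $\alpha_0$, the search sets $\hat t_0$ and $\hat t_1$ to empirical quantiles of $\hat\eta$ in classes 0 and 1, with total error $\alpha$. It then minimizes the sample proportion $\hat\nu(\alpha_0)$ of points with $\hat t_1\le\hat\eta\le\hat t_0$. The population versions here are
$$t_0=1-\alpha_0^{1/2},\qquad t_1=(2\alpha-\alpha_0)^{1/2},\qquad \nu=t_0-t_1.$$
Over the search interval, $t_1<1/2<t_0$. The smooth function $\nu$ has its minimum $\nu^*$ at $\alpha_0=\alpha$, with positive second derivative.

Let $\tilde t_j$ and $\tilde\nu$ be the empirical quantities computed from $\eta$ itself. By the Dvoretzky–Kiefer–Wolfowitz inequality they are uniformly within $O_p(n^{-1/2})=o_p(\delta_n)$ of $t_j$ and $\nu$.

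Put $x_n=\alpha^{1/2}+a\delta_n^{1/2}$ for a small constant $a$. Let $\hat\eta(X_i)=X_i+\delta_n/2$ if $Y_i=1$ and $x_n\le X_i\le1/2$, and let $\hat\eta(x)=x$ elsewhere. The following holds uniformly in $\alpha_0$ with probability tending to one. If $\tilde t_1<x_n$, then $\hat\nu=\tilde\nu\ge\nu^*-o_p(\delta_n)$. If $\tilde t_1\ge x_n$, then $\hat t_1=\tilde t_1+\delta_n/2$. In this case the same points of class 1 remain ambiguous, while those of class 0 in $[\tilde t_1,\hat t_1)$ do not. Thus $\hat\nu\le\nu-\delta_n/4+o_p(\delta_n)$.

The value of $\alpha_0$ for which $t_1=\alpha^{1/2}+2a\delta_n^{1/2}$ is of the second kind, and has $\nu\le\nu^*+\delta_n/8$ when $a$ is small. So, with probability tending to one, every minimizer has $\hat t_1\ge x_n$. Up to a null set, $\hat C_1$ then misses $[\alpha^{1/2},x_n)\subset C_1^*$. □

*Proof.* (Theorem 3) (a) Let $I_1$ and $I_2$ be disjoint copies of $[0,1]$. A path may slide within a copy, at a cost equal to the distance travelled. It may also jump in either direction between $f_1(x)\in I_1$ and $f_2(x)\in I_2$, for any $x$, at cost $\delta$. Let $\rho(y)$ be the infimum of the costs of paths from $v_1\in I_1$ to $y$.

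For an integer $J\ge1$, put $\epsilon=J\delta$ and $G=(\epsilon-\rho)_+$. Let $g_1=G$ on $I_1$, $g_2=-G$ on $I_2$, and $g_j=0$ for $j>2$. Then $g\in\mathcal G$ and $g_1(v_1)-g_2(v_2)\ge\epsilon$.

A point with $G>0$ is reached by fewer than $J$ jumps, with all slides shorter than $\epsilon$. By the bi-Lipschitz assumption, a jump followed by such a slide carries an interval of length $2\epsilon$ into a bounded number of intervals of that length. Hence $\|g\|_2^2\le\delta^3\Gamma^J$ for some constant $\Gamma>1$. Take $J=\lfloor\log\{1/(n\delta^3)\}/\log\Gamma\rfloor$. If $J\ge1$, then $g$ is admissible and $\omega(v)\ge J\delta$. Together with $r(v)\ge\delta+n^{-1/2}$, this proves (4).

(b) Let $g$ be admissible. Fix $s\in[0,1)$, and put $F_j(a,b)=g_j(as+b)$ for $j=1,2$. Transferring a unit coordinate step from $(a',b')$ to $(a,b)$ leaves $f_3$ unchanged. By (2), all increments of $F_1$ and $F_2$ on $Q$ in a given coordinate direction therefore agree to within $4\delta$. Thus
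$$g_j(as+b)=A_j(s)+aU(s)+bV(s)+O(\delta)\qquad\{j=1,2;\ (a,b)\in Q\}, \tag{10}$$
where
$$A_j(s)=2g_j(s)-g_j(2s),\qquad U(s)=g_1(2s)-g_1(s),\qquad V(s)=g_1(s+1)-g_1(s).$$

Let $s'=2s-i\in[0,1)$, with $i\in\{0,1\}$, be the image of $s$ under the doubling map. The points $s'$, $2s'$ and $s'+1$ correspond to $(2,-i)$, $(4,-2i)$ and $(2,1-i)$ in $Q$. By (10), up to errors $O(\delta)$,
$$A_j(s')=A_j(s),\qquad V(s')=V(s),\qquad U(s')=2U(s)-iV(s).$$
The bounded function $D(s)=U(s)-sV(s)$ thus satisfies $D(s')=2D(s)+O(\delta)$, which forces $\|D\|_\infty\lesssim\delta$.

Let $F$ be any of $A_1$, $A_2$ and $V$. It has a bounded Lipschitz constant, and $\|F\|_2\lesssim n^{-1/2}$. Let $h$ be the smallest power of two that is at least $\max(\delta,n^{-1/2})$, and let $L=\max[0,\lfloor\log_2\{1/(nh^3)\}\rfloor]$. Then $2^Lh\le1$. So $L$ doublings map the dyadic interval of length $h$ containing $s$ affinely onto an interval of length $2^Lh$. Averaging over these intervals and using the Cauchy–Schwarz inequality,
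$$|F(s)|\lesssim h+L\delta+(n2^Lh)^{-1/2}\lesssim h+L\delta.$$
The same bound follows for $U=D+sV$, then for $g_1$ and $g_2$ by (10), and for $g_3$ by (2). It is at most a constant times the right side of (4). □

*Proof.* (Theorem 4) Fix $\epsilon\in[\delta,1/10]$. We use three counting facts.

(i) At most $O(N)$ integer vectors with $\|k\|\le3R$ have $k^T\theta$ in a given interval of length $5\epsilon$. To see this, divide the cube into $6^q$ cubes of side $R$ and the interval into five equal parts. Within each of the resulting groups, the differences from a fixed member are counted by $N$.

(ii) At most $O(R^{q-1})$ integer vectors with $\|k\|\le3R$ have $k^T\theta$ in a given interval of bounded length. This follows by fixing all coordinates except one for which $|\theta_i|$ is largest.

(iii) The symmetric set $\mathcal L=\{k\in\mathbb Z^q:\|k\|\le R,\ |k^T\theta|\le\|\theta\|\}$ has at least $cR^{q-1}$ members. Indeed, choose the other coordinates freely in $[-R/q,R/q]$, solve $k^T\theta=0$ for the coordinate singled out in (ii), and round it towards zero.

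*Upper bound.* Let $g$ be admissible, put $g_\pm=g_1\pm g_2$, and let $\mathcal Z$ be the support of $\theta^TW$. For $y\in[-1,1]$ and $d\in\mathcal Z$, apply (2) with $S=y$ and with $\theta^TW$ equal to $d$, $-d$ and $0$. This gives
$$|g_+(y+d)+g_+(y-d)-2g_+(y)|\le4\delta,\qquad |g_-(y+d)-g_-(y-d)|\le2\delta. \tag{11}$$
We claim that, for $F\in\{g_1,g_2\}$ and $a,b\in\{\pm2\theta_1,\ldots,\pm2\theta_q\}$,
$$|F(x+a+b)-F(x+a)-F(x+b)+F(x)|\lesssim\delta \tag{12}$$
whenever the four points lie in $[-1,1]$. It suffices to check this for $g_-$ and $g_+$. For $g_-$ it is immediate from (11). For $g_+$, if $a$ and $b$ come from different coordinates, then $(a\pm b)/2\in\mathcal Z$, and we apply (11) twice at the centre $x+(a+b)/2$. If they come from the same coordinate, the expression is a second difference with step $2\theta_i$. It is then a sum of three second differences with step $\theta_i$, with weights $1,2,1$.

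Next we reduce to the interval $[-1/2,1/2]$. By (2), up to errors $O(\delta)$,
$$g_1(y+d)+g_2(y-d)=g_1(y)+g_2(y)=-g_3(-2y),$$
and at least one of $y\pm d$ lies in $[-1,1]$. So every value of $g$ is, up to $O(\delta)$, a signed sum of at most three values of $g_1$ and $g_2$ on $[-1,1]$. Put $\lambda=2\|\theta\|\le1/20$. By (12), $F(x)=2F(x+a)-F(x+2a)+O(\delta)$, where $a=\pm\lambda$ points towards the origin. Applying this a bounded number of times gives
$$\|g\|_\infty\lesssim\delta+\max_{j=1,2}\ \sup_{|x|\le1/2}|g_j(x)|. \tag{13}$$

For $k\in\mathcal L$, the number $z_k=2k^T\theta$ is a sum of at most $qR$ steps $\pm2\theta_i$. Order the steps so that all partial sums lie in $[-\lambda,\lambda]$: step towards zero whenever such a step is available, after which the remaining steps lead monotonically to $z_k$. Telescoping twice writes $F(x+z_k)-2F(x)+F(x-z_k)$ as a sum of at most $q^2R^2$ differences of the form (12), at points within $3\lambda$ of $x$. For $|x|\le3/5$ this sum is $O(R^2\delta)=O(\epsilon)$.

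Let $|x_0|\le1/2$. Average over $x$ uniform on $[x_0-\epsilon,x_0+\epsilon]$ and $k$ uniform on $\mathcal L$. By (i) and (iii), the common density $p$ of $x+z_k$ and $x-z_k$ satisfies $\|p\|_2^2\le\|p\|_\infty\lesssim N/(\epsilon R^{q-1})$. Since $F$ is Lipschitz,
$$|F(x_0)|\lesssim\epsilon+\|F\|_2\|p\|_2\lesssim\epsilon+\sigma(\epsilon).$$
With (13), this proves the upper bound.

*Lower bound.* Let $\psi\ge0$ be smooth, equal to one on $[-1,1]^q$, and zero outside $[-2,2]^q$. Define
$$G(y)=N^{-1}\sum_{k\in\mathbb Z^q}\psi(k/R)\,(2\epsilon-|y-v_1-k^T\theta|)_+,$$
and put $g_1=g_2=G$ and $g_3(y)=-2G(-y/2)$. The $N$ vectors counted by $N$ give $G(v_1)\ge\epsilon$, so $g_1(v_1)-g_3(v_3)\ge\epsilon$. By (i), $G\lesssim\epsilon$ and $G$ has a bounded Lipschitz constant.

The sum in (2) equals $G(S+\theta^TW)+G(S-\theta^TW)-2G(S)$. Shifting the summation index transfers this second difference to $\psi(k/R)$, where it is $O(R^{-2})$ and vanishes for $\|k\|>3R$. By (i), the sum is $O(\epsilon/R^2)=O(\delta)$. By (ii), $\int_{-2}^2G\lesssim\epsilon^2R^{q-1}/N$, so
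$$\|g\|_2^2\lesssim\epsilon^3R^{q-1}/N=\epsilon^2/\{n\sigma(\epsilon)^2\}.$$
Thus $c\min\{1,\sigma(\epsilon)/\epsilon\}\,g$ is admissible, and $\omega(v)\gtrsim\min\{\epsilon,\sigma(\epsilon)\}$.

Let $\rho$ be the infimum in the theorem. By (ii), $\sigma(\epsilon)\lesssim(n\epsilon)^{-1/2}$, so $\rho\lesssim\delta+n^{-1/3}$, and we may assume that $\rho\le1/10$. If $\rho\le2\delta$, then $r(v)\ge\rho/2$. Otherwise take $\epsilon=\rho/2$. The definition of $\rho$ forces $\sigma(\epsilon)\ge\rho$, and hence $\omega(v)\gtrsim\rho$.

*The two special cases.* If $\theta$ is proportional to an integer vector, the solutions of $k^T\theta=0$ form a lattice of rank $q-1$. With (ii), this gives $N\asymp R^{q-1}$ and $\sigma(\epsilon)\asymp(n\epsilon)^{-1/2}$, so $\rho\asymp\delta+n^{-1/3}$.

If $\theta$ is badly approximable, the values $k^T\theta$ with $\|k\|\le R$ are $cR^{1-q}$-separated, so $N\lesssim1+\epsilon R^{q-1}$. The reverse inequality follows from $N\ge1$, (i) and (iii), on covering $[-\|\theta\|,\|\theta\|]$ by $O(1/\epsilon)$ intervals of length $5\epsilon$. Therefore
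$$\sigma(\epsilon)^2\asymp n^{-1}+n^{-1}\delta^{(q-1)/2}\epsilon^{-(q+1)/2}.$$
Balancing this with $\epsilon^2$, subject to $\epsilon\ge\delta$, gives (6). □

In the setting of Remark 2, (11) holds for every $|d|\le1/40$. Averaging it over $d$ bounds $g_+$ and $g_-$ on $[-1/2,1/2]$ by $O(\delta+n^{-1/2})$. The reduction (13) is unchanged, and (3) supplies the lower bound.
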